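# Outlier-Robust Principal Eigenvector Estimation from One Adaptive Measurement per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis works by inspecting samples and discarding the suspicious ones. A sensor that records one linear measurement of each sample has almost nothing to inspect. We show that it can nevertheless estimate the principal eigenvector of a $d$-dimensional Gaussian when a fraction $\epsilon$ of the samples come from an arbitrary distribution. With top eigenvalue $1$ and eigengap $\Delta$, our adaptive algorithm has expected sine-squared error $O(\epsilon/\Delta+d^2/(\Delta^2t))$ after $t$ samples, following a warmup of $\tilde O(d^2/\Delta^6)$ samples. This is the minimax rate over a polynomial range of $t$. In particular, the error floor $\epsilon^2/\Delta^2$ of fully observed data rises to its square root under compression. Non-adaptive sensing needs $\exp(\Omega(\sqrt{\epsilon d/\Delta}))$ samples to reach even constant error, and this exponent is tight. Adaptivity therefore saves a factor of $d$ on clean data and a factor of $\exp(\Theta(\sqrt d))$ on contaminated data.

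## 1 Introduction

In many sensing systems a high-dimensional sample is seen once, through a few linear measurements. Saad-Falcon, Ancelin and Romberg [1] determined what this costs for estimating the principal eigenvector of a Gaussian. The sample size scales as $d$ with full observations, as $d^2$ with two adaptive measurements, and at least as $d^3$ with two measurements fixed in advance.

Their motivating systems, such as antenna arrays and neural implants, also record interference and artifacts. We ask what becomes of these three regimes when a small fraction $\epsilon$ of the samples are outliers.

Compression hides outliers without making them harmless. Displacing a sample by $\sqrt d$ in an unknown direction changes a random unit projection by only $O(1)$. Yet an $\epsilon$ fraction of such samples creates a spurious eigenvalue of order $\epsilon d$. Robust algorithms test each sample against many directions before using it. With one measurement, the same scalar must serve as both the test and the data.

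**Theorem 1.1 (Informal).** *Let the samples have law $(1-\epsilon)\mathcal N(0,\Sigma)+\epsilon Q$ with $Q$ arbitrary. Suppose $\Sigma$ has top eigenvalue $1$, principal eigenvector $\bar u$ and eigengap $\Delta\gtrsim\epsilon$.*

***Upper bound:*** *After a warmup of $\tilde O(d^2/\Delta^6)$ samples, one adaptive measurement per sample achieves*
$$\mathbb E[1-(\bar u^T\hat u)^2]=O\big(\epsilon/\Delta+d^2/(\Delta^2t)\big).$$

***Lower bound:*** *With one or two adaptive measurements, the error is $\Omega(\epsilon/\Delta)$ until $t\gtrsim\epsilon^3d^4/\Delta^4$.*

***Non-adaptive sensing:*** *Constant error takes $\exp(\Theta(\sqrt{\epsilon d/\Delta}))$ samples, up to a factor polynomial in $d$.*

For fixed $\Delta$ and small fixed $\epsilon$, the sample sizes for constant error are:

| Observation model | Clean data | Contaminated data |
|---|---|---|
| Full | $\Theta(d)$ | $\Theta(d)$ [4] |
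| Adaptive | $\tilde\Theta(d^2)$ [1] | $\tilde\Theta(d^2)$ (Theorem 4.1) |
| Non-adaptive | $\tilde\Theta(d^3)$ [1, 2] | $\exp(\Theta(\sqrt d))$ (Theorem 4.4) |

Our contributions are:

- A streaming algorithm with dimension-free robustness that takes one measurement per sample.
- A lower bound showing that compression worsens the dependence on $\epsilon$, even with unlimited computation.
- Matching bounds on the exponent of the non-adaptive sample complexity.

The algorithm rests on one observation. Adding $\mathcal N(0,K)$ noise to the measurement vector and taking the cosine of the reading weights the unseen sample $v$ by $e^{-v^TKv/2}$ in expectation. A well-chosen $K$ thus suppresses outliers without identifying any of them. The main work is to learn such a $K$ from $\tilde O(d^2)$ readings.

Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results, Section 5 develops the upper bound, and Section 6 lists limitations. The appendices complete all proofs.

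## 2 Related Work

### 2.1 Compressive Measurements and Adaptive Sensing

The closest work is [1], which analyzes a compressed Oja iteration on clean Gaussian data. We use its lower bound. For two adaptive measurements, $d\ge9$, $\Delta<\lambda_2\sqrt{2(d-1)}$ and $t\ge(d-1)^2\lambda_1\lambda_2/(36\Delta^2)$, the minimax sine-squared error is at least
$$\frac{(d-1)^2\lambda_1\lambda_2}{864\,\Delta^2t},\tag{1}$$
where $\lambda_1$ is the top eigenvalue and $\lambda_2=\lambda_1-\Delta$ bounds the others. Azizyan, Krishnamurthy and Singh [2] treat covariance estimation from random projections. Lattimore and Hao [3] find the same $d^2$ versus $d^3$ gap in bandit phase retrieval. None of these works allows outliers.

### 2.2 Robust PCA

With full observations, Chen, Gao and Ren [4, Theorem 3.1] estimate $\Sigma$ to squared operator norm error $O(\epsilon^2+d/t)$ with high probability. By the Davis–Kahan theorem this gives sine-squared error $O((\epsilon^2+d/t)/\Delta^2)$. Efficient algorithms [5, 6] capture a $1-O(\epsilon\log(1/\epsilon))$ fraction of the top eigenvalue, and Diakonikolas, Kane, Pensia and Pittas [7] do so in one pass with nearly linear memory. All of these read entire samples.

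Our warmup borrows the idea of filtering many directions at once [8], using random vectors multiplied by a matrix power [7, 9]. It also builds on the noisy power method [10].

### 2.3 Fourier Methods and Moment Matching

Gaussian damping of outliers appears in [11], and robust estimation through the characteristic function in [12]. Writing a Gaussian weight as an average of cosines is the random features identity [13]. Our local step is a one-point gradient estimator in the spirit of [14].

Our adaptive lower bound uses a hidden direction with matched moments [15]. Matching three moments conditionally on one coordinate comes from the regression lower bound of Diakonikolas, Kong and Stewart [16]; see also [17]. Those bounds restrict the algorithm, whereas ours restricts only the sensor. Matching characteristic functions on an interval is a standard device in deconvolution, used for example in [18].

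## 3 Problem Setup

As in [1], the top eigenvalue and a lower bound $\Delta$ on the gap are known, and we scale the top eigenvalue to $1$. The samples $v_1,v_2,\dots$ are i.i.d. from
$$P=(1-\epsilon)\,\mathcal N(0,\Sigma)+\epsilon\,Q .$$
Here $\Sigma\bar u=\bar u$ for a unit vector $\bar u$, the other eigenvalues lie in $[0,1-\Delta]$, and $Q$ is any distribution on $\mathbb R^d$. This is Huber's contamination model.

At step $i$ the learner chooses $A_i\in\mathbb R^{m\times d}$ and sees only $A_iv_i$. An *adaptive* learner may choose $A_i$ using earlier readings. A *non-adaptive* learner chooses all the $A_i$ in advance, possibly at random. We write $\mathcal R_{\rm ad}(t,m)$ and $\mathcal R_{\rm na}(t,m)$ for the minimax value of $\mathbb E[1-(\bar u^T\hat u)^2]$ after $t$ samples, with the supremum over $\Sigma$ and $Q$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds an absolute constant, $0<\Delta\le1/2$, and
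$$0<\epsilon\le\gamma:=c_0\Delta$$
for a small absolute constant $c_0$. A condition $\epsilon\lesssim\Delta$ is needed even with full observations [4, Theorem 3.9].

### 3.1 Gates

A *gate* is a symmetric matrix $K$ with $K\succeq I/(2d)$ and $\operatorname{tr}K\le1$. Put
$$w_K(v)=e^{-v^TKv/2},\qquad M_K=\mathbb E_P[w_K(v)vv^T],\qquad T_K=(I+K)^{1/2}.$$
For $\xi\sim\mathcal N(0,K)$ and fixed $a,v$,
$$\mathbb E_\xi\cos\big((a+\xi)^Tv\big)=w_K(v)\cos(a^Tv).\tag{2}$$
The weight also distorts the inliers. The change of coordinates $T_K$ corrects its effect on the principal eigenvector exactly (Lemma 5.1).

### 3.2 Algorithm

For a budget of $t$ samples, set the following parameters, with each $C$ sufficiently large:
$$L=\lceil C\log(dt/\gamma)\rceil,\qquad p=\lceil L/\gamma\rceil,\qquad r=\lceil CL\rceil,\qquad\sigma^2=\gamma/d,$$
$$R=CLp,\qquad R'=2L\sqrt d,\qquad n=\lceil CR^2R'^2/\sigma^2\rceil .$$

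The routine $\mathrm{Mult}(K,a,W)$ approximates $M_Ka$. It averages $n$ independent copies of
$$-WR'\,\varsigma\cos\Big(\big(\xi+\omega a/W+\varsigma\,\omega'b/R'\big)^Tv\Big)\,b .\tag{3}$$
Here $v$ is a fresh sample, $\xi\sim\mathcal N(0,K)$, and $\varsigma\in\{\pm1\}$ and $b\in\{\pm1\}^d$ are uniform. Each of $\omega,\omega'$ equals $\frac\pi2(4j+1)$ with probability $8/(\pi^2(4j+1)^2)$, for $j\in\mathbb Z$. All these variables are independent, and each copy costs one measurement.

**Algorithm 1 (Warmup).** Start from $K^{(1)}=I/(2d)$. For each epoch $e=1,\dots,p$, set $K_0=K^{(e)}$ and $T=T_{K_0}$, and do the following.

1. For $k=0,\dots,p$:
   - Draw a batch of $r$ independent *level-$k$ probes*. Each is the last term $z_k$ of a fresh sequence
$$z_{j+1}=T\,\mathrm{Mult}(K_{j+1},Tz_j,Rs_j)+\sigma s_jg_j\qquad(0\le j<k),$$
where $z_0,g_0,g_1,\dots$ are independent $\mathcal N(0,I)$ vectors.
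   - Let $\hat\rho_k$ be the average of $zz^T$ over the batch, and let $s_k^2=\operatorname{tr}\hat\rho_k$.
   - If $k<p$, set $K_{k+1}=K_k+T\hat\rho_kT/(4p^2s_k^2)$.
2. Set $K^{(e+1)}=K_p$. Give it the score $\hat Z/s_p^{1/p}$, where $\hat Z$ is an empirical mean of $\cos(\xi^Tv)$ with $\xi\sim\mathcal N(0,K_0)$.
3. For every probe $z$, form the candidate $y=T^{-1}z/\|T^{-1}z\|$ and record an empirical mean of $\cos(y^Tv)$.

Each empirical mean uses $\lceil2L/\gamma^2\rceil$ fresh samples. Return the gate $K$ with the largest score and the candidate $y_0$ with the smallest mean.

Each update adds at most $1/(2p^2)$ to the trace. Hence every $K_k$ is a gate, and one epoch adds at most $\gamma$ to the trace.

**Algorithm 2 (Local phase).** Set $T=T_K$ and $u_0=Ty_0/\|Ty_0\|$. For $i=0,\dots,N-1$, where $N=\lfloor t/2\rfloor$:

1. Draw $\xi\sim\mathcal N(0,K)$ and measure $x=(Tu_i+\xi)^Tv$ on a fresh sample.
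2. Set $G_i=-\cos(x)\,TK^{-1}\xi$ and $\eta_i=32/(\Delta(i+2))$.
3. Let $u_{i+1}$ be the normalization of $u_i+\eta_i(I-u_iu_i^T)G_i$.
4. If $\|u_{i+1}-u_0\|>2/3$, reset $u_{i+1}$ to $u_0$.

Return $\hat u=T^{-1}u_N/\|T^{-1}u_N\|$.

Every gate used is $I/(2d)$ plus a matrix of rank at most $rp^2$. Memory and arithmetic per sample are therefore $d\cdot\mathrm{poly}(L/\Delta)$.

## 4 Main Results

**Theorem 4.1 (Upper Bound).** *Let $t\ge t_0:=Cd^2\Delta^{-6}\log^{10}(d/\Delta)$. Algorithms 1 and 2 together use at most $t$ samples, with one measurement each. For every $\Sigma$ and $Q$,*
$$\mathbb E[1-(\bar u^T\hat u)^2]\le C\Big(\frac\epsilon\Delta+\frac{d^2}{\Delta^2t}\Big).$$

The second term is the clean-data rate of [1], with no logarithmic loss. The first is the square root of the fully observed error floor, and the next theorem shows that compression forces it.

**Theorem 4.2 (Lower Bound).** *If $t\le c\,\epsilon^3\big(d/(\Delta m)\big)^4$, then $\mathcal R_{\rm ad}(t,m)\ge c\,\epsilon/\Delta$.*

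*Proof sketch.* Tilt $\bar u$ by an angle of order $\sqrt{\epsilon/\Delta}$ toward a hidden direction in which the inliers have slightly reduced variance. The outliers restore the first three conditional moments in that direction. A measurement with squared overlap $\varrho$ then carries information of order $\varrho^4$, too little for adaptivity to get started. Appendix B.1 gives the proof.

**Corollary 4.3 (Minimax Rate).** *For $m\in\{1,2\}$ and $t_0\le t\le c\max\{d^{5/2},\epsilon^3d^4/\Delta^4\}$,*
$$\mathcal R_{\rm ad}(t,m)=\Theta\Big(\frac\epsilon\Delta+\frac{d^2}{\Delta^2t}\Big).$$

*Proof.* Theorem 4.1 gives the upper bound. If the second term is the larger, apply (1) with $Q=\mathcal N(0,\Sigma)$. Otherwise $\epsilon\ge d^2/t$, so $\epsilon^3d^4\ge d^{10}/t^3$. Either upper limit on $t$ then implies the hypothesis of Theorem 4.2. ∎

For fixed $\epsilon$ and $\Delta$, this range runs from $d^2\log^{10}d$ to order $d^4$. Some upper limit is necessary, since with exponentially many samples one can estimate $y^T\Sigma y$ to within $O(\epsilon)$ on a net of the sphere.

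**The cost of non-adaptive sensing.** Fixed measurements cannot place the gate where the outliers are. Their cost is governed by $\Gamma=\epsilon d/\Delta$.

**Theorem 4.4 (Non-Adaptive Sensing).**

1. *If $t\le c\exp\big(c\min\{\sqrt\Gamma,\Gamma/m\}\big)$, then $\mathcal R_{\rm na}(t,m)\ge1/4$.*
2. *If $\Delta\ge1/d$ and $t\ge d^C\exp(C\sqrt\Gamma)$, then $\mathcal R_{\rm na}(t,1)\le1/10$.*

The proofs are in Appendices B.2 and C. For fixed $\epsilon$ and $\Delta$, even $\sqrt d$ non-adaptive measurements per sample require $\exp(\Theta(\sqrt d))$ samples. A polynomial sample size requires $\Omega(d/\log d)$ non-adaptive measurements per sample, whereas one adaptive measurement suffices.

**Comparison to prior work.** To our knowledge, these are the first guarantees and lower bounds for this sensing model under contamination. The guarantee of the efficient fully observed algorithms [5–7] translates to sine-squared error $O(\epsilon\log(1/\epsilon)/\Delta)$. Theorem 4.1 attains $O(\epsilon/\Delta)$ from one scalar per sample. Those algorithms do allow sub-Gaussian inliers and stronger adversaries.

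## 5 Proof Techniques

### 5.1 The Effect of a Gate

Weighting a Gaussian by $w_K$ gives a multiple of another Gaussian. Thus $M_K=Z_K\Sigma_K+O_K$, where
$$Z_K=\frac{1-\epsilon}{\sqrt{\det(I+\Sigma K)}},\qquad\Sigma_K=\Sigma^{1/2}(I+\Sigma^{1/2}K\Sigma^{1/2})^{-1}\Sigma^{1/2},\qquad O_K=\epsilon\,\mathbb E_Q[w_Kvv^T].$$
Define
$$S_K=T_K\Sigma_KT_K,\qquad\mu_K=\|T_KM_KT_K\|/Z_K .$$
The ratio $\mu_K$ measures how much the surviving outliers inflate the top eigenvalue.

**Lemma 5.1.** *Let $K$ be a gate and $T=T_K$.*

*(a) We have $\frac12\le Z_K\le1$, $\;I\preceq T^2\preceq2I$, $\;w_K(v)^{1/2}\|v\|^2\le3d$, and $1\le\mu_K\le12d$.*

*(b) We have $T(I-S_K)T\succeq I-\Sigma$ and $S_KT\bar u=T\bar u$. The other eigenvalues of $S_K$ are at most $1-\Delta/2$.*

*(c) If $K'\succeq K$ is a gate with $\operatorname{tr}(K'-K)\le\gamma$, then $\|TM_{K'}T\|\ge e^{-2\gamma}Z_K\mu_{K'}$.*

The proof is in Appendix A.1.

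### 5.2 Warmup Phase

**Proposition 5.2.** *Algorithm 1 uses at most $Cd^2L^{10}/\gamma^6$ samples. With probability at least $1-1/t$,*
$$\mu_K\le1+C\gamma\qquad\text{and}\qquad y_0^T(I-\Sigma)y_0\le C\gamma .$$
*The constants here do not depend on $c_0$.*

The probes follow a power iteration, and the gate is tightened along them before each multiplication. This has three effects:

- The bounded estimator (3) stays in its linear range, because samples with a large projection have already been suppressed.
- The outliers' contributions to the Rayleigh quotients telescope, because an outlier loses weight whenever it contributes.
- The matrices decrease in the positive semidefinite order, so their product grows at least as fast as the powers of the last one.

Comparing the resulting upper and lower bounds on the growth of the probes proves the proposition. See Appendices A.2–A.4.

### 5.3 Local Convergence Phase

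Condition on a successful warmup. Write $S=S_K$ and $u_*=T\bar u/\|T\bar u\|$. We have $1-(\bar u^Ty_0)^2\le Cc_0$, and $T$ has condition number at most $\sqrt2$. For small $c_0$ and a suitable sign of $\bar u$, it follows that
$$\|u_0-u_*\|\le1/3,\qquad\mu_K\le1+\Delta/2 .$$

Fix an iterate $u=u_i$. The reset rule gives $\|u-u_*\|\le1$, so $\alpha:=u^Tu_*\ge1/2$. Put $q=u_*-\alpha u$ and $D=u^T(I-S)u$. By Lemma 5.1(b),
$$D\ge\tfrac\Delta2(1-\alpha^2)=\tfrac\Delta2\|q\|^2\ge\tfrac{3\Delta}8\|u-u_*\|^2,\qquad q^TSu=\alpha D,\qquad q^T(I-S)q=\alpha^2D .$$

Gaussian integration by parts in $\xi$ gives
$$\mathbb E[G_i\mid u]=\mathbb E_P[w_K\sin(u^TTv)\,Tv]=Z_Ke^{-u^TSu/2}Su+\beta,$$
where $\beta=\epsilon\,\mathbb E_Q[w_K\sin(u^TTv)\,Tv]$. The definition of $\mu_K$ gives $TO_KT\preceq Z_K(\mu_KI-S)$. By Cauchy–Schwarz,
$$(q^T\beta)^2\le\epsilon\,q^TTO_KTq\le\epsilon\big(\alpha^2D+\tfrac\Delta2\|q\|^2\big)\le2\epsilon D .$$
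Since $Z_Ke^{-u^TSu/2}\ge0.3$,
$$q^T\mathbb E[G_i\mid u]\ge0.15D-\sqrt{2\epsilon D}\ge\frac D{10}-10\epsilon\ge\frac\Delta{32}\|u-u_*\|^2-10\epsilon .$$
Also $\mathbb E\|G_i\|^2\le2\operatorname{tr}K^{-1}\le4d^2$.

The vector normalized in step 3 has norm at least $1$. Normalizing is therefore a projection onto the unit ball, which cannot increase the distance to $u_*$. A reset cannot increase it either, since it occurs only at distance greater than $1/3$. Hence $E_i=\mathbb E\|u_i-u_*\|^2$ satisfies
$$E_{i+1}\le(1-\eta_i\Delta/16)E_i+20\epsilon\eta_i+4d^2\eta_i^2 .$$
The first coefficient is $i/(i+2)$. Multiplying by $(i+1)(i+2)$ and summing gives
$$E_N\le\frac{320\,\epsilon}\Delta+\frac{4096\,d^2}{\Delta^2(N+1)} .$$

Finally, $1-(\bar u^T\hat u)^2\le2\|u_N-u_*\|^2$, and a failed warmup adds at most $1/t$ to the risk. For $t\ge t_0$, the warmup uses at most $t/2$ samples. This proves Theorem 4.1. ∎

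## 6 Limitations and Future Work

Outliers must be independent of the current measurement vector, and some such restriction is necessary. Take $\Sigma=I+\kappa\bar u\bar u^T$ and a unit vector $a$ with $\kappa(a^T\bar u)^2\le\epsilon$. Then $(1-\epsilon)\mathcal N(0,a^T\Sigma a)\le\mathcal N(0,1+\epsilon)$ as measures. An adversary who sees $a$ can therefore make every such reading exactly $\mathcal N(0,1+\epsilon)$.

The correction by $T_K$ uses Gaussian inliers and a known top eigenvalue. We have not optimized the factor $\Delta^{-6}\log^{10}(d/\Delta)$ in the warmup, and we report no experiments. It remains open how the adaptive error falls from $\epsilon/\Delta$ to $\epsilon^2/\Delta^2$ beyond the range of Corollary 4.3.

## References

1. A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.
2. M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898.
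3. T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660.
4. M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. arXiv:1506.00691.
5. A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS, 2020.
6. W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS, 2020.
7. I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. arXiv:2305.02544.
8. Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
9. I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.
10. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
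11. K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
12. S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. arXiv:2004.02287.
13. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
14. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
15. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
16. I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.
17. I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
18. T. Cai, J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Annals of Statistics, 2010.

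## Appendix A Supporting Lemmas for the Upper Bound

### A.1 Proof of Lemma 5.1

We begin with (b). For its first two claims we may assume by continuity that $\Sigma$ is invertible. Put $H=\Sigma^{-1}-I\succeq0$, so that $\Sigma_K=(H+T^2)^{-1}$. Completing the square gives
$$y^TT(I-S_K)Ty=\min_x\big\{x^THx+(y-x)^TT^2(y-x)\big\}.$$
The right side increases with $T^2$, and equals $y^T(I-\Sigma)y$ when $T=I$. It vanishes at $y=\bar u$, by taking $x=\bar u$. This proves both claims. For $y\perp\bar u$ it is at least $\Delta\|y\|^2\ge\frac\Delta2\|Ty\|^2$, so Courant–Fischer gives the gap.

For (a), use $\det(I+\Sigma K)\le e^{\operatorname{tr}K}\le e$, $\;\|K\|\le1$, and $w_K(v)^{1/2}\le e^{-\|v\|^2/(8d)}$. These also give $\|M_K\|\le3d$ and $\mu_K\le12d$. Part (b) gives $\mu_K\ge\|S_K\|=1$.

For (c), the gradient of $K\mapsto\log\det(I+\Sigma K)$ is $\Sigma_K\preceq I$, so $Z_{K'}\ge e^{-\gamma/2}Z_K$. Also $T_{K'}^2\preceq(1+\gamma)T^2$. Now apply $\|TMT\|=\|M^{1/2}T^2M^{1/2}\|$ with $M=M_{K'}$. ∎

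### A.2 Multiplication from Single Measurements

**Lemma A.1.** *Let $K$ be a gate and $Y=\mathrm{Mult}(K,a,W)$. For all $y$,*
$$\mathbb Ee^{y^T(Y-\mathbb EY)}\le\exp(CW^2R'^2\|y\|^2/n).$$
*Moreover,*
$$\|\mathbb EY-M_Ka\|\le12d^2\|a\|\Big(e^{-L}+\mathbb E_P\big[w_K^{1/2}\,\mathbf 1\{|a^Tv|>W\}\big]\Big).$$

*Proof.* The inner product of (3) with $y$ has magnitude at most $WR'|y^Tb|$. Its sub-Gaussian norm is thus at most $CWR'\|y\|$. Centering and averaging give the first claim.

The function $f(x)=\mathbb E\sin(\omega x)$ is the Fourier series of a triangle wave. It satisfies $f(x)=x$ on $[-1,1]$ and $|f(x)|\le|x|$ everywhere. Using (2) and $-\mathbb E[\varsigma\cos(x+\varsigma x')]=\sin x\sin x'$,
$$\mathbb EY=\mathbb E_P\big[w_K(v)\,Wf(a^Tv/W)\,\psi(v)\big],\qquad\psi(v)=\mathbb E_b[R'f(b^Tv/R')\,b].$$
Since $v=\mathbb E_b[(b^Tv)b]$, Hoeffding's inequality gives
$$\|\psi(v)-v\|\le4d\|v\|e^{-R'^2/(2\|v\|^2)}.$$
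By AM–GM, $R'^2/(2\|v\|^2)+\|v\|^2/(8d)\ge L$. Hence $w_K^{1/2}\|\psi(v)-v\|\le4d\|v\|e^{-L}$.

By Lemma 5.1(a), replacing $\psi(v)$ by $v$ changes $\mathbb EY$ by at most $12d^2\|a\|e^{-L}$. Replacing $Wf(a^Tv/W)$ by $a^Tv$ then changes it by at most $6d\|a\|\,\mathbb E_P[w_K^{1/2}\mathbf 1\{|a^Tv|>W\}]$. ∎

### A.3 Removing the Bias

For the analysis, define an *ideal run* of Algorithm 1 in which the bias $\mathbb EY-M_Ka$ is subtracted from every call to Mult. Fix an epoch and put $B_k=TM_{K_k}T$. In the ideal run,
$$z_{j+1}=B_{j+1}z_j+\zeta_j,$$
where $\zeta_j$ is conditionally centered. The added Gaussian makes its conditional covariance at least $\sigma^2s_j^2I$. By Lemma A.1 and the choice of $n$, its conditional moment generating function is at most $e^{\sigma^2s_j^2\|y\|^2}$.

Let $\mathcal F_k$ be the history before the level-$k$ batch is drawn. Define the $\mathcal F_k$-measurable matrix $\rho_k$ by
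$$\rho_0=I,\qquad\rho_{j+1}=B_{j+1}\rho_jB_{j+1}+\sigma^2s_j^2I.\tag{4}$$
Unrolling the recursion shows that, given $\mathcal F_k$, a level-$k$ probe $z$ satisfies
$$\mathbb E(y^Tz)^2\ge y^T\rho_ky,\qquad\mathbb Ee^{y^Tz}\le e^{y^T\rho_ky}.$$
So for each $\mathcal F_k$-measurable $y$, each of the following holds with conditional probability at least $1-2e^{-L}$:
$$(y^Tz)^2\le4L\,y^T\rho_ky,\tag{5}$$
$$c\,y^T\rho_ky\le y^T\hat\rho_ky\le C\,y^T\rho_ky.\tag{6}$$
Here (5) is the sub-Gaussian tail bound, and the upper bound in (6) is Bernstein's inequality. For the lower bound, Paley–Zygmund gives $(y^Tz)^2\ge\frac12y^T\rho_ky$ with constant probability. A Chernoff bound over the $r$ probes completes it.

**Lemma A.2.** *The real and ideal runs can be coupled to have the same output with probability at least $1-1/(2t)$.*

*Proof.* Consider a step $z_j\mapsto z_{j+1}$ of some probe in the ideal run. Put $a=Tz_j$ and let $\beta$ be the bias of this call. Given $\mathcal F_j$, the vector $z_j$ is distributed as a level-$j$ probe.

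Fix $v$ and apply (5) and (6) with $y=Tv$. Except with probability $4e^{-L}$, we have $(a^Tv)^2\le CL\,y^T\hat\rho_jy$. If in addition $|a^Tv|>Rs_j$, then
$$v^TK_{j+1}v\ge\frac{y^T\hat\rho_jy}{4p^2s_j^2}\ge\frac{R^2}{CLp^2}\ge4L,$$
so $w_{K_{j+1}}(v)^{1/2}\le e^{-L}$. By Fubini's theorem, the expectation over $P$ in Lemma A.1 has mean at most $5e^{-L}$.

Applying (5) and (6) to the coordinate vectors gives $\|a\|\le C\sqrt L\,s_j$, except with probability $4de^{-L}$.

The real and ideal transitions differ by a shift $T\beta$, and both include independent $\mathcal N(0,\sigma^2s_j^2I)$ noise. Their total variation distance is at most $\min\{1,\|\beta\|/(\sigma s_j)\}$. Under the ideal run, its mean is at most
$$\big(4d+Cd^2\sqrt L/\sigma\big)e^{-L}.$$
Couple the runs step by step and sum over the at most $rp^3$ calls. The choice of $L$ makes the sum at most $1/(2t)$. ∎

### A.4 Proof of Proposition 5.2

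**Lemma A.3.** *If $B_1\succeq\dots\succeq B_p\succeq0$, then $\|B_p\cdots B_1\|\ge\|B_p\|^p$.*

*Proof.* Assume $\lambda=\|B_p\|>0$. Let $y_p$ be a top unit eigenvector of $B_p$, and set $y_{k-1}=B_ky_k$. Multiplying a vector by a positive semidefinite matrix does not decrease its Rayleigh quotient for that matrix. Since $B_{k-1}\succeq B_k$, downward induction gives $y_k^TB_ky_k\ge\lambda\|y_k\|^2$ for all $k\ge1$. Hence $\|y_{k-1}\|\ge\lambda\|y_k\|$ and $\|B_1\cdots B_p\|\ge\lambda^p$. Now transpose. ∎

The sample count is $O(nrp^3+rp^2L/\gamma^2)=O(d^2L^{10}/\gamma^6)$. By Lemma A.2, it remains to analyze the ideal run.

**Step 1: A good event.** Within epoch $e$, write $S=S_{K_0}$ and $Z=Z_{K_0}$. With probability at least $1-1/(2t)$, the following hold for every epoch and level.

- (i) $c\operatorname{tr}\rho_k\le s_k^2\le C\operatorname{tr}\rho_k$, and $\operatorname{tr}(\hat\rho_k(I-S))\le C\operatorname{tr}(\rho_k(I-S))$.
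- (ii) $v^TT\rho_kTv\le C\,v^TT\hat\rho_kTv$ outside a set of $Q$-measure at most $\gamma/d$.
- (iii) Every empirical mean in steps 2 and 3 of Algorithm 1 is within $\gamma$ of its expectation.

For (i), apply (6) to an eigenbasis of $S$. For (ii), use (6), Fubini's theorem and Markov's inequality. For (iii), use Hoeffding's inequality. The total failure probability is $\mathrm{poly}(d,L,1/\gamma)\,e^{-L}$. We work on this event from now on.

**Step 2: The outlier contributions telescope.** For $0\le k<p$, define
$$o_k=\frac{\operatorname{tr}(\rho_kTO_{K_{k+1}}T)}{\operatorname{tr}\rho_k},\qquad\ell_k=\frac{\operatorname{tr}(\rho_k(I-S))}{\operatorname{tr}\rho_k}\ge0 .$$
Let $\bar o_e$ and $\bar\ell_e$ be their averages over epoch $e$. By (i), (ii) and Lemma 5.1(a),
$$o_k\le C\epsilon\,\mathbb E_Q\Big[w_{K_{k+1}}\frac{v^TT\hat\rho_kTv}{s_k^2}\Big]+6\gamma\le C\epsilon p^2\,\mathbb E_Q[w_{K_k}-w_{K_{k+1}}]+6\gamma .$$
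The second inequality is $x\le e^x-1$ with $x=v^T(K_{k+1}-K_k)v/2$. Over all $p^2$ updates, the expectations on the right sum to at most $1$. Since $\epsilon\le\gamma$,
$$\sum_{e=1}^p\bar o_e\le Cp\gamma.\tag{7}$$

**Step 3: Growth of the probes.** Put
$$h_e=\log\mu_{K^{(e)}}\ge0,\qquad\Phi_e=\frac1{2p}\log\operatorname{tr}\rho_p-\log Z .$$
The weights decrease pointwise. Hence $B_0\succeq\dots\succeq B_p$ and $B_{k+1}\preceq ZS+TO_{K_{k+1}}T$. Also $\|B_0\|=Ze^{h_e}$ and $B_{k+1}^2\preceq\|B_0\|B_{k+1}$. By (4), (i) and $Z\ge1/2$,
$$\frac{\operatorname{tr}\rho_{k+1}}{\operatorname{tr}\rho_k}\le Z^2e^{h_e}\Big(\min\{e^{h_e},\,1-\ell_k+2o_k\}+C\gamma\Big).$$
In the other direction, Lemmas A.3 and 5.1(c) give
$$\operatorname{tr}\rho_p\ge\|B_p\cdots B_1\|^2\ge\big(Ze^{h_{e+1}-2\gamma}\big)^{2p}.$$
Taking logarithms,
$$h_{e+1}-2\gamma\le\Phi_e\le\min\big\{h_e,\ \tfrac12(h_e-\bar\ell_e+2\bar o_e)\big\}+C\gamma.\tag{8}$$
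In particular, $2h_{e+1}\le h_e-\bar\ell_e+2\bar o_e+C\gamma$. Sum over $e$, and use (7) together with $h_1\le\log(12d)\le p\gamma$. This yields
$$\frac1p\sum_{e=1}^p(h_e+\bar\ell_e)\le C\gamma.\tag{9}$$

**Step 4: Selecting the gate.** By (2) and (iii), $|\hat Z-Z|\le\epsilon+\gamma$. By (i), the logarithm of the score is then $-\Phi_e+O(\gamma)$. By (8) and (9), some epoch has $\Phi_e\le C\gamma$, so the selected epoch does too. The left side of (8) gives $\mu_K\le1+C\gamma$.

**Step 5: Selecting the vector.** By (9), some level has $\ell_k\le C\gamma$. By (i), one of its probes satisfies $z^T(I-S)z\le C\gamma\|z\|^2$. By Lemma 5.1(a) and (b), the corresponding candidate satisfies $y^T(I-\Sigma)y\le C\gamma$.

Every recorded mean is within $2\epsilon+\gamma$ of $e^{-y^T\Sigma y/2}$. The function $e^{-x/2}$ has slope at most $-1/4$ on $[0,1]$. Hence $y_0^T(I-\Sigma)y_0\le C\gamma$ as well. ∎

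## Appendix B Information-Theoretic Lower Bounds

Notation in this appendix and the next is local. Here we rescale the data so that the top eigenvalue is $1+\kappa$ and the others are at most $1$, where $\kappa=\Delta/(1-\Delta)\in[\Delta,2\Delta]$. The letter $X$ denotes an independent standard normal variable, and $\phi$ its density. We write $H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$ for the squared Hellinger distance.

### B.1 Adaptive Measurements: Proof of Theorem 4.2

**Lemma B.1.** *If $U$ and $V$ have the same first three moments, then $H^2(U+X,V+X)\le C\eta$, where $\eta=\mathbb EU^8+\mathbb EV^8$.*

*Proof.* Put $U'=U\mathbf 1\{|U|\le1\}$, and define $V'$ likewise. Then $H^2(U+X,U'+X)\le2\eta$, and similarly for $V$. The first three moments of $U'$ and $V'$ differ by at most $\mathbb EU^4+\mathbb EV^4\le2\sqrt\eta$.

Let $f_1,f_2$ be the densities of $U'+X$ and $V'+X$. Expanding $\phi(x-u)$ to third order in $u$ gives
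$$|f_1(x)-f_2(x)|\le C\sqrt\eta\,(1+|x|)^4e^{|x|}\phi(x).$$
Also $f_2(x)\ge e^{-|x|-1/2}\phi(x)$. So $H^2(f_1,f_2)\le\int(f_1-f_2)^2/f_2\le C\eta$. The triangle inequality for $H$ completes the proof. ∎

**Construction.** Put $g=\kappa/2$, $\beta^2=\epsilon g/9$ and $\tau=\epsilon/3$. The measure $\nu_+=\frac23\delta_{-1}+\frac1{12}\delta_2$ has mass $3/4$ and first three moments $-\frac12,1,0$. Let $\nu_-$ be its reflection.

Draw $s\sim\mathcal N(0,1/(1-2\tau))$, and set
$$\vartheta=\frac s{\sqrt{1+s^2}},\qquad D=\frac g{2\beta\sqrt{1+s^2}} .$$
Given $s$, let $J$ be $D$ times the sum of the points of a Poisson process with intensity
$$\frac g{D^2}\Big(\frac{1+\vartheta}2\nu_++\frac{1-\vartheta}2\nu_-\Big).$$
The total intensity is $\tau(1+s^2)$, and the first three cumulants of $J$ are $-\beta s,\ g,\ 0$. Thus, given $s$, the variable $U=\beta s+J$ has the first three moments of $V\sim\mathcal N(0,g)$.

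For $j\ge2$, the $j$-th cumulant of $U$ has magnitude at most $g(2D)^{j-2}$. Since $(2D)^2\le9g/\epsilon$,
$$\mathbb E[U^8\mid s]\le Cg^4/\epsilon^3.\tag{10}$$

Let $\sigma^2=(1+\kappa)\big(1-\beta^2/(\kappa+g)\big)$. For a unit vector $q\perp e_1$, let $P_q$ be the law of
$$v=\sigma s\,e_1+Uq+\mathcal N(0,\,I-e_1e_1^T-g\,qq^T),$$
with the last term independent. Replacing $U$ by an independent $V$ gives a law $P_0$ that does not depend on $q$.

**Membership in the model.** The probability that the Poisson process is empty and $s\in ds$ is $\sqrt{1-2\tau}\,e^{-\tau}\phi(s)\,ds$. The process is therefore empty with probability at least $1-3\tau=1-\epsilon$. Given this event, $v$ is a centered Gaussian. Its covariance is the identity off $\operatorname{span}(e_1,q)$, and on that plane it is
$$\begin{pmatrix}\sigma^2&\sigma\beta\\\sigma\beta&1-g+\beta^2\end{pmatrix}.$$
By the choice of $\sigma$, the top eigenvalue is $1+\kappa$. The other is at most $1-g+\beta^2\le1$. The principal eigenvector is $\bar u_q=\cos\varphi\,e_1+\sin\varphi\,q$, where
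$$\tan^2\varphi=\frac{(1+\kappa)\beta^2}{(\kappa+g)(\kappa+g-\beta^2)}\in\Big[\frac{2\epsilon}{81\kappa},\,1\Big].$$

**Information per sample.** Reveal $s$ after each measurement. We may then assume that step $i$ observes $s$ and the projection of $v$ onto a subspace $W_i\subset e_1^\perp$ of dimension at most $m$. Let $\varrho_i$ be the squared length of the projection of $q$ onto $W_i$.

Given $s$, the laws of this observation under $P_q$ and $P_0$ differ in one independent coordinate. That coordinate is $\sqrt{\varrho_i}\,U+\sqrt{1-g\varrho_i}\,X$ under $P_q$, and the same with $V$ under $P_0$. Since $1-g\varrho_i\ge1/2$, Lemma B.1 and (10) bound the squared Hellinger distance at step $i$, given the past, by
$$H_i^2\le C\varrho_i^4g^4/\epsilon^3 .$$

Draw $q$ uniformly and run the learner on $P_0$. Then $q$ is independent of every $W_i$, so $\mathbb E_0\varrho_i^4\le C(m/d)^4$. By the hypothesis on $t$, the quantity $\eta=\mathbb E_0\sum_iH_i^2$ is at most a small absolute constant.

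**Conclusion.** Let $(1+\chi_i)^2$, with $\chi_i\ge-1$, be the conditional likelihood ratio of step $i$. Under $P_0$, given $q$ and the past, $\chi_i$ has mean $-H_i^2/2$ and second moment $H_i^2$. Hence
$$\mathbb E_0\sum_i\chi_i^2=\eta,\qquad\mathbb E_0\Big|\sum_i\chi_i\Big|\le\eta/2+\sqrt\eta .$$
With probability at least $3/4$, both sums have magnitude at most $1/4$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the full likelihood ratio $\Lambda$ is then at least $e^{-1}$.

The lines through $\bar u_q$ and $\bar u_{-q}$ meet at angle $2\varphi$, and under $P_0$ the estimate is independent of $q$. Its loss is therefore at least $\sin^2\varphi$ with probability at least $1/2$. The Bayes risk satisfies
$$\mathbb E_0\big[\Lambda\,(1-(\bar u_q^T\hat u)^2)\big]\ge\frac{\sin^2\varphi}{4e}\ge\frac{c\,\epsilon}\Delta.\qquad∎$$

### B.2 Non-Adaptive Measurements: Proof of Theorem 4.4(1)

**Lemma B.2.** *If the characteristic functions of $U$ and $V$ agree on $[-b,b]$, then $\mathrm{TV}(U+X,V+X)\le Ce^{-b^2/4}$.*

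*Proof.* Let $\nu$ be the difference of the laws of $U$ and $V$. Let $f$ have Fourier transform $\hat f(x)=\min\{e^{-x^2/2},e^{-b^2/2}\}$. By Cauchy–Schwarz and Plancherel,
$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-b^2/4}.$$
Comparing Fourier transforms shows $\nu*\phi=\nu*f$. So the distance is $\frac12\|\nu*f\|_1\le\|f\|_1$. ∎

**Construction.** Put $\omega^2=3\epsilon/\kappa$ and $a_j=6\epsilon/(\pi^2j^2)$, so that $\sum_{j\ge1}a_j=\epsilon$. The Fourier series of a parabola gives
$$\frac{\kappa x^2}2=\sum_{j\ge1}(-1)^{j+1}a_j\big(1-\cos(j\pi x/\omega)\big),\qquad|x|\le\omega.\tag{11}$$
Let $J_{\rm even}$ be compound Poisson, with symmetric jumps $\pm j\pi/\omega$ at total rate $a_j$ for each even $j$. Define $J_{\rm odd}$ likewise. With all terms independent, put
$$U=\mathcal N(0,\kappa)+J_{\rm even},\qquad V=J_{\rm odd}.$$
By (11), their characteristic functions agree on $[-\omega,\omega]$.

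For a uniformly random orthonormal pair $(u_1,u_2)$, consider
$$P_1:\ \mathcal N(0,I)+Uu_1+Vu_2,\qquad P_2:\ \mathcal N(0,I)+Vu_1+Uu_2 .$$
No jump occurs with probability $e^{-\epsilon}\ge1-\epsilon$. So $P_k$ belongs to the model, with $\Sigma=I+\kappa u_ku_k^T$.

**Indistinguishability.** Condition on the design. Fix one measurement subspace, and let $\varrho_k$ be the squared length of the projection of $u_k$ onto it. Compare each $P_k$ with the law in which both coefficients are independent copies of $V$. By Lemma B.2, the two laws of this observation are within total variation distance
$$C\big(e^{-\omega^2/(4\varrho_1)}+e^{-\omega^2/(4\varrho_2)}\big).$$
Concentration on the sphere gives $\Pr(\varrho_k>y)\le2e^{-cdy}$ for $y\ge4m/d$. Take $y=\max\{4m/d,\omega/\sqrt d\}$ and use $\omega^2d\ge\Gamma$. The distance between the laws of all $t$ observations then satisfies
$$\mathbb E\,\mathrm{TV}\le Ct\exp\big(-c\min\{\sqrt\Gamma,\Gamma/m\}\big)\le1/2 .$$
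Since $u_1\perp u_2$, the two losses of any estimate sum to at least $1$. The average risk is therefore at least $\frac12(1-\mathbb E\,\mathrm{TV})\ge1/4$. ∎

## Appendix C A Matching Non-Adaptive Estimator

We prove Theorem 4.4(2), with the top eigenvalue again equal to $1$. Put
$$\omega^2=\max\{\epsilon/\gamma,1/d\}\le1,\qquad J=\lceil\omega\sqrt d+C\log d\rceil .$$

**A radial weight.** Define
$$\Psi(x)=\Pr(\mathrm{Bin}(6J,x)\ge J)=\sum_{j=J}^{6J}a_jx^j,\qquad w(v)=\Psi\big(e^{-\|v\|^2/(2d)}\big)\in[0,1].$$
Expanding the binomial terms gives $\sum_j|a_j|\le3^{6J}$.

An inlier has $\|v\|^2\le2d$ except with probability $e^{-cd}$. In that case, a Chernoff bound gives $1-w(v)\le e^{-cJ}$. Since $\gamma\ge c_0/d$, the inlier mean of $1-w$ is at most $\gamma^2$.

For a unit vector $y$, let $F(y)=\mathbb E_P[w(v)(1-\cos(\omega y^Tv))]$. By $1-\cos x\le x^2/2$ and Cauchy–Schwarz,
$$\big|F(y)-(1-e^{-\omega^2y^T\Sigma y/2})\big|\le2\epsilon+\gamma\omega^2\le3\gamma\omega^2.\tag{12}$$

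**One design for all $y$.** For each sample, draw $j$ with probability proportional to $|a_j|$, draw $\xi\sim\mathcal N(0,jI/d)$, and measure $\xi^Tv$. Let $\Lambda_{j,y}$ be the density of $\mathcal N(\omega y,jI/d)$ with respect to $\mathcal N(0,jI/d)$. Identity (2) holds for any covariance, so
$$\Big(\sum_i|a_i|\Big)\operatorname{sign}(a_j)\,\big(1-\Lambda_{j,y}(\xi)\big)\cos(\xi^Tv)$$
is unbiased for $F(y)$. Since $\mathbb E\Lambda_{j,y}^2=e^{d\omega^2/j}\le e^{\omega\sqrt d}$, its variance is at most $3^{12J}e^{\omega\sqrt d}$.

**The estimator.** Apply median-of-means at every point of a $\gamma$-net of the sphere of size at most $(3/\gamma)^d$. With probability $0.99$, all estimates are within $\gamma\omega^2$ of their targets once
$$t\ge C\,3^{12J}e^{\omega\sqrt d}\,\gamma^{-2}\omega^{-4}\,d\log(3/\gamma).$$
The right side is at most $d^Ce^{C\sqrt\Gamma}$.

Let $\hat u$ be the net point with the largest estimate. The function $1-e^{-\omega^2x/2}$ has slope at least $\omega^2/4$ on $[0,1]$. So (12) gives $\hat u^T(I-\Sigma)\hat u\le C\gamma$, and hence $1-(\bar u^T\hat u)^2\le Cc_0$. The risk is at most $Cc_0+0.01\le1/10$. ∎
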